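# History-Free Adaptive Multi-Hierarchical signSGD with an Optimal Error Floor

Claude

*Autonomous unpublished manuscript*

***Abstract*—The greedy learning rate of Yang *et al.* for multi-hierarchical signSGD (MH-signSGD) uses neither past gradients nor a schedule. However, it depends on the true gradient, which must be estimated from the current samples of $M$ workers. We ask how close to stationarity any rule of this kind can stay. We consider all rules that map the $M$ current stochastic gradients to a step and achieve a fixed fraction of the greedy decrement when the gradients are exact. For smooth nonconvex objectives and symmetric noise of variance $\sigma^2$, we show that the smallest worst-case long-run gradient norm is $\Theta(\sigma(M2^M)^{-1/4})$ in every dimension. Without symmetry, it is $\Theta(\sigma/\sqrt M)$. Hence, accuracy $\epsilon$ takes $4\log_2(\sigma/\epsilon)-\log_2\log_2(\sigma/\epsilon)+O(1)$ workers with symmetry, and $\Theta(\sigma^2/\epsilon^2)$ workers without it. The optimal order is attained by a variant of MH-signSGD that does not know $\sigma$, in which every worker but one sends one bit per coordinate and one scalar.**

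***Index Terms*—Distributed optimization, signSGD, adaptive learning rate, symmetric noise, lower bounds.**

## I. Introduction

Large machine learning models are commonly trained by minimizing an objective $f:\mathbb R^d\to\mathbb R$ with stochastic gradients computed by $M$ parallel workers. Two costs of this approach are gradient communication and learning rate tuning. The first is reduced by signSGD with majority vote [2], [3], also called MH-signSGD, which transmits only gradient signs. To address the second, Yang *et al.* [1] minimized a one-step descent bound and obtained the learning rate

$$\eta_k^*=\frac1L\sum_{i=1}^d|[\mathbf g_k]_i|\,(1-2p_{k,i}).\tag{1}$$

Here, $\mathbf g_k$ is the true gradient, $L$ is the smoothness constant, and $p_{k,i}$ is the probability of a wrong sign in coordinate $i$. This rate takes a full step when the gradients are reliable and shrinks when they are not, without consulting earlier iterations or the index $k$.

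The analysis in [1] assumes that (1) is known exactly, while the suggested implementation estimates it from the current minibatch. The difference matters, because noisy samples at a stationary point can look like reliable samples of a large gradient. A rule without history then takes a large step by mistake, and does so again and again. This raises a question that connects the adaptive learning rate, the symmetric noise, and the large-system regime of [1]: *how fast can the error floor of a history-free adaptive rule decrease with the number of workers?*

Earlier results concern particular rules or do not determine the size of the floor. Stochastic Polyak and gradient-diversity learning rates converge to a neighborhood of the solution [4], [5]. For stochastic line search, such a neighborhood is unavoidable [6]. The norm test [7] reaches accuracy $\epsilon$ with batches of order $\sigma^2/\epsilon^2$. The closest impossibility result is that of Jastrzębski [8]: under mutually absolutely continuous noise laws, no terminating test on the current samples guarantees a relative variance bound. Majority vote is known to reduce sign errors exponentially in $M$ [9], but that exponent degenerates as the individual error probabilities approach $1/2$. To our knowledge, neither an exponentially small worst-case floor nor a matching lower bound over all history-free adaptive rules was known. Our contributions are as follows:

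- Under symmetric noise, we give a history-free adaptive MH-signSGD method with error floor $O(\sigma(M2^M)^{-1/4})$. It needs neither a noise density nor the unimodality assumed in [3].
- We prove a matching lower bound for all history-free adaptive rules, even randomized ones that know $\sigma$ and receive uncompressed gradients. This determines the required number of workers up to an additive constant.
- We show that the exponential decay needs both symmetry and a new rule. Without symmetry, every such rule has floor $\Omega(\sigma/\sqrt M)$. With symmetry, the plug-in estimate of (1) still has floor $\Omega(\sigma M^{-3/4})$.

Section II presents the algorithms and their analysis, Section III evaluates the bounds numerically, and Section IV concludes. Complete proofs are in the appendices.

*Notation:* Vectors are in boldface, $[\cdot]_i$ is the $i$-th entry, and $[M]=\{1,\dots,M\}$. The operator $\mathtt{sign}$ acts element-wise, with $\mathtt{sign}(0)=0$. We write $t_+=\max\{t,0\}$, and $\mathtt{clip}_r$ is the projection onto $[-r,r]$. The norm $\|\cdot\|$ is either $\ell^\infty$ or $\ell^2$, and $\|\cdot\|_*$ is its dual, $\ell^1$ or $\ell^2$ respectively.

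## II. Algorithm and Convergence Analysis

Section II-A defines the class of rules and presents two algorithms. Section II-B states the results, and Section II-C outlines the proofs.

### A. History-Free Adaptive Algorithms

Let $\mathbf g=\nabla f$ and $\mathbf g_k=\mathbf g(\mathbf x_k)$. In iteration $k$, worker $j$ holds $\widetilde{\mathbf g}_{k,j}=\mathbf g_k+\boldsymbol\xi_{k,j}$. Given the past, the $M$ noise vectors are i.i.d., with a law that depends only on $\mathbf x_k$.

**Definition 1** (History-Free Greedy Rule)**.** *A history-free rule is a measurable map $\Psi$ that generates*

$$\mathbf x_{k+1}=\mathbf x_k+\Psi(\widetilde{\mathbf g}_{k,1},\dots,\widetilde{\mathbf g}_{k,M},\omega_k),$$

*where the $\omega_k$ are independent, identically distributed seeds. For $\theta\in(0,1]$, the rule is $\theta$-greedy if, for every $\mathbf y$, the step $\mathbf z=\Psi(\mathbf y,\dots,\mathbf y,\omega)$ satisfies*

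$$\mathbb E\Big[\langle\mathbf y,\mathbf z\rangle+\frac L2\|\mathbf z\|^2\Big]\le-\frac{\theta}{2L}\|\mathbf y\|_*^2.\tag{2}$$

The map may depend on $M$, $d$, $L$ and the noise level. It does not see $\mathbf x_k$, whose digits could otherwise store history. Condition (2) asks for a $\theta$-fraction of the best guaranteed decrement when there is no noise. Some such condition is needed to exclude SGD with an arbitrarily small fixed learning rate. With exact gradients, the learning rate (1) satisfies (2) in $\ell^\infty$ with $\theta=1$.

Both of our algorithms add two steps: a large step that every worker must support, and a small step with weight

$$a=\sqrt{M2^{-M}}.$$

We omit the index $k$ within an iteration.

---

**Algorithm 1** The distributed history-free MH-signSGD method.

1. **Input:** $L$, $M$, $\mathbf x_0$, and disjoint sets $J_1,J_2\subset[M-1]$, each of size $n=\lfloor(M-1)/2\rfloor$.
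2. **for** $k=0,1,\dots$ **do**
3. **On worker $M$:** Round each $|[\widetilde{\mathbf g}_M]_i|$ up to a multiple of $\|\widetilde{\mathbf g}_M\|_1/d$ to obtain $[\mathbf r]_i$, with $\mathbf r=\mathbf 0$ if $\widetilde{\mathbf g}_M=\mathbf 0$. Broadcast $\mathbf r$ and $\mathbf s=\mathtt{sign}(\widetilde{\mathbf g}_M)$.
4. **On each worker $j<M$:** Draw $U_j$ uniformly from $[-1,1]$. Send the scalar $\langle\widetilde{\mathbf g}_j,\mathbf s\rangle$ and the vote $\mathbf v_j=\mathtt{sign}(\widetilde{\mathbf g}_j+U_j\mathbf r)$, with zeros replaced by fair random signs.
5. **On the parameter server:**
$$\hat{\mathbf g}=\mathtt{sign}\Big(\sum_{j\in J_1}\mathbf v_j\Big),\qquad h=\sum_{i=1}^d[\mathbf r]_i\Big|\frac1n\sum_{j\in J_2}[\mathbf v_j]_i\Big|,$$
$$\lambda=\Big(\min_{j<M}\langle\widetilde{\mathbf g}_j,\mathbf s\rangle\Big)_+,\qquad\mathbf x_{k+1}=\mathbf x_k-\frac1L(\lambda\mathbf s+ah\hat{\mathbf g}).$$
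6. **end for**

---

The quantity $h/L$ has the form of (1), with held-out vote margins in place of $1-2p_{k,i}$. The integer multiples defining $\mathbf r$ sum to at most $2d$. With a unary code, worker $M$ therefore sends at most $4d$ bits and one scalar. This coding is in the spirit of QSGD [10], and adding noise before a vote is an idea from [11], [12].

In the centralized setting, $M$ is the batch size and the rule is simpler. Let $\mathtt{minmod}$ return, in each coordinate, the argument of least modulus if all arguments have the same sign, and zero otherwise. This is a classical flux limiter [13], and masking gradients by sign agreement appears in [14].

---

**Algorithm 2** The centralized history-free method.

1. **Input:** $L$, $M$, $\mathbf x_0$, $\theta\in(0,1]$.
2. **for** $k=0,1,\dots$ **do**
3. $\displaystyle\mathbf x_{k+1}=\mathbf x_k-\frac\theta L\Big[(1-a)\,\mathtt{minmod}(\widetilde{\mathbf g}_1,\dots,\widetilde{\mathbf g}_M)+\frac aM\sum_{j=1}^M\widetilde{\mathbf g}_j\Big]$
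4. **end for**

---

### B. Main Theoretical Results

We use the following assumptions.

**Assumption 1** (Lower Boundedness)**.** *$\Delta:=f(\mathbf x_0)-\inf f<\infty$.*

**Assumption 2** (Unbiasedness and Bounded Variance)**.** *At every point, $\mathbb E\boldsymbol\xi=\mathbf 0$ and $\mathbb E\|\boldsymbol\xi\|_*^2\le\sigma^2$.*

**Assumption 3** (Smoothness)**.** *For all $\mathbf x,\mathbf y$, $\|\mathbf g(\mathbf x)-\mathbf g(\mathbf y)\|_*\le L\|\mathbf x-\mathbf y\|$.*

**Assumption 4** (Symmetric Noise)**.** *At every point, $\boldsymbol\xi$ and $-\boldsymbol\xi$ have the same law.*

Assumption 3 implies the descent bound

$$f(\mathbf x+\mathbf z)-f(\mathbf x)\le\langle\mathbf g(\mathbf x),\mathbf z\rangle+\frac L2\|\mathbf z\|^2.\tag{3}$$

The *error floor* of a rule is

$$\mathcal F(\Psi)=\sup\ \limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb E\|\mathbf g_k\|_*,$$

where the supremum is over all objectives, noise laws and initial points satisfying Assumptions 1–4.

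**Theorem 1** (Convergence of the Distributed Method)**.** *Let $M\ge28$, and let Assumptions 1–4 hold with $\|\cdot\|=\|\cdot\|_\infty$. Algorithm 1 is $(1-7a)$-greedy, and for every $K$,*

$$\frac1K\sum_{k<K}\mathbb E\|\mathbf g_k\|_1^2\le\frac{96L\Delta}{aK}+\frac{5000\,\sigma^2}{\sqrt{M2^M}},\tag{4}$$

$$\frac1K\sum_{k<K}\mathbb E\big(\|\mathbf g_k\|_1-3\sqrt M\sigma\big)_+^2\le\frac{8L\Delta}{K}+\frac{416\,\sigma^2}{2^M}.\tag{5}$$

**Remark 1.** Eq. (4) bounds the floor. Eq. (5) shows that adaptivity extends beyond exact gradients: the method approaches the level $3\sqrt M\sigma$ at the rate of noiseless sign descent, with no factor $1/a$. The algorithm uses none of $\sigma$, $\Delta$ and $K$.

**Theorem 2** (Convergence of the Centralized Method)**.** *Let $M\ge9$, and let Assumptions 1–4 hold with $\|\cdot\|=\|\cdot\|_2$. Algorithm 2 is $\theta$-greedy, and for every $K$,*

$$\frac1K\sum_{k<K}\mathbb E\|\mathbf g_k\|_2^2\le\frac{2L\Delta}{\theta aK}+\frac{7\theta\sigma^2}{\sqrt{M2^M}}+\frac{8\sigma^2}{M2^M}.$$

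Our main result is that no rule has a floor of smaller order.

**Theorem 3** (Lower Bound for All History-Free Rules)**.** *There is an absolute constant $C$ such that the following holds in every dimension and for either norm. If $M\ge C\log(2/\theta)$, every $\theta$-greedy history-free rule satisfies*

$$\mathcal F(\Psi)\ge10^{-4}\,\frac{\sqrt\theta\,\sigma}{(M2^M)^{1/4}}.$$

**Remark 2.** Theorems 2 and 3 match in $\theta$, $\sigma$ and $M$, including the factor $M^{-1/4}$. The lower bound uses a nonconvex objective whose noise law varies with the point. Assumption 3 concerns $f$ only, as in [2], and we make no lower-bound claim for the smaller class with smooth individual losses.

**Corollary 4** (Required Number of Workers)**.** *Fix $\theta\in(0,1)$. As $\epsilon/\sigma\to0$, the least $M$ for which some $\theta$-greedy history-free rule has floor at most $\epsilon$ is*

$$M=4\log_2(\sigma/\epsilon)-\log_2\log_2(\sigma/\epsilon)+O(1).$$

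**Remark 3.** At this scale, $a=\Theta(M\epsilon^2/\sigma^2)$. The transient terms in Theorems 1 and 2 then fall below $\epsilon^2$ after $O(L\Delta\sigma^2/(M\epsilon^4))$ iterations. This is the same order as the standard bound for minibatch SGD tuned to $\epsilon$.

Finally, consider the *plug-in rule* suggested in [1]. It runs MH-signSGD with (1), replacing $\mathbf g_k$ by the sample mean and $p_{k,i}$ by the fraction of samples whose sign differs from that of the mean.

**Proposition 5** (Polynomial Floors)**.**

1. *If Assumption 4 is dropped from the definition of the floor and $M\ge2$, every $\theta$-greedy history-free rule has floor at least $\theta\sigma/(32\sqrt M)$.*
2. *For large $M$, the plug-in rule has floor at least $\sigma M^{-3/4}/1600$, even with Gaussian noise and a convex objective.*

**Remark 4.** Part 1 is tight in $\ell^2$ for fixed $\theta$. By (3), minibatch SGD with learning rate $1/L$ is $1$-greedy and has floor at most $\sigma/\sqrt M$. Thus, symmetry reduces the required number of workers from $\Theta(\sigma^2/\epsilon^2)$ to logarithmic.

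### C. Proofs of the Main Results

*Proof Sketch for Theorems 1 and 2.* The large step is harmful only if the noise of all participating workers points the same way. By symmetry, this costs $O(2^{-M}\sigma^2/L)$ per iteration. The small step gains $\Omega(a\|\mathbf g_k\|_*^2/L)$ and costs $O(a^2\sigma^2/(ML))$. The squared floor is therefore of order $\sigma^2(2^{-M}/a+a/M)$, which our choice of $a$ minimizes. Details are in Appendices A and B.

*Proof Sketch for Theorem 3.* Normalize $\sigma=L=1$. We first show that a rule with floor well below $\gamma$ moves at speed $O(M\gamma^3)$ along a slope of gradient $\gamma$ under Gaussian noise. We then build a periodic objective with slopes of length about $1/\gamma$, separated by short cliffs. Near a cliff, two-point noise imitates exact gradients with probability $2^{-M}$, which forces a jump onto a slope. The rule waits about $2^M$ iterations for a jump and then stays about $1/(M\gamma^4)$ iterations on the slope. A small floor thus requires $M\gamma^42^M=\Omega(1)$. Details are in Appendix C.

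*Proof of Corollary 4.* The optimal floor is nonincreasing in $M$, since a rule may ignore workers. By Theorems 1–3, it is $\Theta(\sigma(M2^M)^{-1/4})$ for large $M$. The least sufficient $M$ therefore satisfies $M+\log_2M=4\log_2(\sigma/\epsilon)+O(1)$, which gives the claim. □

Proposition 5 is proved in Appendix D.

## III. Numerical Results

The table evaluates the floor bounds of Remark 4 and Theorem 2 for $\sigma=\theta=1$. The entries are rounded values of the proved bounds; no simulations are involved. The last row is the factor in the transient term of Theorem 2, and shows that lower floors take longer to reach.

| | $M=16$ | $M=32$ | $M=64$ |
|---|---|---|---|
| Minibatch SGD, rate $1/L$ | $0.25$ | $0.18$ | $0.13$ |
| Algorithm 2 | $0.083$ | $4.4\times10^{-3}$ | $1.5\times10^{-5}$ |
| $1/a$ | $64$ | $1.2\times10^4$ | $5.4\times10^8$ |

## IV. Conclusion

We determined the order of the best error floor available to adaptive rules that use only the current stochastic gradients. It is $\sigma(M2^M)^{-1/4}$ under symmetric noise and $\sigma/\sqrt M$ in general. The symmetric optimum is attained with $O(1)$ bits per coordinate per worker. The sharp constants remain open, as do the optimal floors for convex objectives, unimodal noise, and rules that also see function values.

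## Appendix A: Proof for Theorem 1

We first relate the margin of a vote to its reliability.

**Lemma 6.** *Let $S$ be the sum of $n$ i.i.d. signs $V_j\in\{-1,1\}$ with mean $m\ge0$. Then $\frac1n\mathbb E|S|\cdot\mathbb E\,\mathtt{sign}(S)\ge m/3$.*

*Proof.* The cases $m=0$ and $m=1$ are immediate. Otherwise, write $m=\tanh\kappa$, $X=|S|$ and $\phi(x)=\tanh(\kappa x)$. Since $\mathbb P[S=x]=e^{2\kappa x}\mathbb P[S=-x]$,

$$\mathbb E\,\mathtt{sign}(S)=\mathbb E\phi(X),\qquad nm=\mathbb E[X\phi(X)].$$

Let $X'$ be an independent copy of $X$. As $\phi(x)/x$ is decreasing, $(X-X')(\phi(X)X'-\phi(X')X)\le0$. Taking expectations gives

$$nm\,\mathbb EX\le\mathbb EX^2\,\mathbb E\phi(X).$$

Next, $\mathbb E[V_iV_jV_kV_l]$ is at most the sum of $\mathbb E[V_iV_j]\,\mathbb E[V_kV_l]$ over the three pairings of the indices, because it equals one of these nonnegative products. Hence $\mathbb EX^4\le3(\mathbb EX^2)^2$. Hölder's inequality gives $(\mathbb EX)^2\ge(\mathbb EX^2)^3/\mathbb EX^4\ge\mathbb EX^2/3$. Combining this with the last display proves the lemma. □

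Now condition on $\mathbf x_k$, write $\mathbf g=\mathbf g_k$ and $G=\|\mathbf g\|_1$, and denote the entries of $\mathbf g,\mathbf r$ by $g_i,r_i$. By (3) and $(\lambda+ah)^2\le\frac32\lambda^2+3a^2h^2$,

$$L\big(f(\mathbf x_{k+1})-f(\mathbf x_k)\big)\le\Big(-\lambda\langle\mathbf g,\mathbf s\rangle+\tfrac34\lambda^2\Big)-ah\langle\mathbf g,\hat{\mathbf g}\rangle+\tfrac32a^2h^2.\tag{6}$$

*Step 1: The large step.* Let $\zeta_j=\langle\boldsymbol\xi_j,\mathbf s\rangle$ and $e=(\min_{j<M}\zeta_j)_+$. If $\lambda>0$, then $\langle\mathbf g,\mathbf s\rangle\ge\lambda-e$. The first term of (6) is therefore at most

$$-\lambda^2/4+\lambda e\le-\lambda^2/8+2e^2.$$

Given $\mathbf s$, the $\zeta_j$ with $j<M$ are independent and symmetric. Conditioning further on their moduli, all are positive with probability at most $2^{1-M}$. Since $e\le|\zeta_1|\le\|\boldsymbol\xi_1\|_1$, we obtain $\mathbb Ee^2\le2^{1-M}\sigma^2$.

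Also, $\langle\mathbf g,\mathbf s\rangle\ge G-2\|\boldsymbol\xi_M\|_1$, so $\lambda\ge G-3\max_{j\le M}\|\boldsymbol\xi_j\|_1$. This maximum has mean at most $\sqrt M\sigma$. By Jensen's inequality,

$$\mathbb E\big[-\lambda\langle\mathbf g,\mathbf s\rangle+\tfrac34\lambda^2\big]\le-\tfrac18(G-3\sqrt M\sigma)_+^2+4\cdot2^{-M}\sigma^2.\tag{7}$$

*Step 2: The mean vote.* Let $\mathbb E'$ denote expectation given $\widetilde{\mathbf g}_M$. Put $m_i=\mathbb E'[\mathbf v_1]_i$ and $\mu_i=r_im_i$. Suppose $g_i\ge0$; the other case is its mirror image. Symmetry gives $m_i\ge0$. Averaging over $U_1$ and the sign of $\xi=[\boldsymbol\xi_1]_i$ gives

$$\mu_i=\mathbb E'\,\mathtt{clip}_{r_i}(g_i+\xi)=\mathbb E'\,\frac{\mathtt{clip}_{r_i}(|\xi|+g_i)-\mathtt{clip}_{r_i}(|\xi|-g_i)}2.$$

The fraction lies in $[0,g_i]$. It equals $g_i$ if $[\boldsymbol\xi_M]_i\ge|\xi|$, since then $r_i\ge g_i+|\xi|$. This event has probability at least $1/4$, because the two noise entries are i.i.d. and symmetric. Thus, for every $i$,

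$$g_im_i\ge0,\qquad|\mu_i|\le|g_i|,\qquad\mathbb E|\mu_i|\ge|g_i|/4.$$

*Step 3: The small step.* Let $A_i=\mathbb E'|\frac1n\sum_{j\in J_2}[\mathbf v_j]_i|$ and $B_i=|\mathbb E'[\hat{\mathbf g}]_i|$. By Lemma 6, $A_iB_i\ge|m_i|/3$ and $g_i\mathbb E'[\hat{\mathbf g}]_i=|g_i|B_i$. Given $\widetilde{\mathbf g}_M$, the variables $h$ and $\hat{\mathbf g}$ are independent. The Cauchy–Schwarz inequality yields

$$\mathbb E'[h\langle\mathbf g,\hat{\mathbf g}\rangle]=\Big(\sum_ir_iA_i\Big)\Big(\sum_i|g_i|B_i\Big)\ge\frac13\Big(\sum_i\sqrt{|g_i\mu_i|}\Big)^2\ge\frac13\|\boldsymbol\mu\|_1^2.$$

Hence $\mathbb E[h\langle\mathbf g,\hat{\mathbf g}\rangle]\ge G^2/48$. By Minkowski's inequality and $\|\mathbf r\|_1\le2\|\widetilde{\mathbf g}_M\|_1$,

$$(\mathbb E'h^2)^{1/2}\le\sum_ir_i\big(|m_i|+n^{-1/2}\big)\le G+2\|\widetilde{\mathbf g}_M\|_1/\sqrt n.$$

Therefore $(\mathbb Eh^2)^{1/2}\le3G+2\sigma/\sqrt n$. Since $n\ge M/4$, we get $\mathbb Eh^2\le18G^2+32\sigma^2/M$.

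*Step 4: Telescoping.* For $M\ge28$, we have $27a\le1/96$. Substituting (7) and Step 3 into (6) gives

$$L\,\mathbb E[f(\mathbf x_{k+1})-f(\mathbf x_k)]\le-\tfrac18(G-3\sqrt M\sigma)_+^2-\tfrac a{96}G^2+52\cdot2^{-M}\sigma^2.$$

Taking full expectations and summing over $k<K$ proves (4) and (5).

Finally, on identical inputs $\mathbf y$, we have $\lambda=G=\|\mathbf y\|_1$, and Step 3 applies with $\sigma=0$. The left side of (2) is then at most $[-G^2+\frac12(1+3a)^2G^2]/L\le-(1-7a)G^2/(2L)$. □

## Appendix B: Proof for Theorem 2

On identical inputs, the step is $-\theta\mathbf y/L$, which satisfies (2).

Condition on $\mathbf x_k$ and let $G=\|\mathbf g_k\|_2$. In coordinate $i$, let $g_i$ be the gradient, $\sigma_i^2$ the noise variance, $m_i$ the minmod of the samples, and $e_i$ the modulus of the minmod of the noise entries. Conditioning on the moduli of the noise entries gives

$$\mathbb Ee_i\le2^{1-M}\sigma_i,\qquad\mathbb Ee_i^2\le2^{1-M}\sigma_i^2.$$

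If $m_i\ne0$, then $g_i\,\mathtt{sign}(m_i)\ge|m_i|-e_i$. In particular, $g_im_i<0$ implies $|m_i|\le e_i$. Thus $u_i=(1-a)m_i$ satisfies both $g_iu_i\ge u_i^2-|u_i|e_i$ and $g_iu_i\ge-|g_i|e_i$. Combining these with weights $\theta$ and $1-\theta$ gives

$$-2\theta g_iu_i+\tfrac32\theta^2u_i^2\le\theta^2\big(-\tfrac12u_i^2+2|u_i|e_i\big)+2\theta|g_i|e_i\le2\theta^2e_i^2+2\theta|g_i|e_i.$$

Let $\bar{\mathbf g}$ be the sample mean. By (3) and $\|\mathbf u+a\bar{\mathbf g}\|_2^2\le\frac32\|\mathbf u\|_2^2+3a^2\|\bar{\mathbf g}\|_2^2$,

$$2L\,\mathbb E[f(\mathbf x_{k+1})-f(\mathbf x_k)]\le4\theta^22^{-M}\sigma^2+4\theta2^{-M}\sigma G-2\theta aG^2+3\theta^2a^2\Big(G^2+\frac{\sigma^2}M\Big).$$

We have $4\cdot2^{-M}\sigma G\le aG^2/2+8\cdot4^{-M}\sigma^2/a$, and $a\le1/6$ for $M\ge9$. The right side is therefore at most

$$-\theta aG^2+7\theta^22^{-M}\sigma^2+8\theta\,4^{-M}\sigma^2/a.$$

Telescoping and dividing by $\theta aK$ completes the proof. □

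## Appendix C: Proof for Theorem 3

By rescaling, assume $\sigma=L=1$. We use objectives that depend only on the first coordinate, with noise in that coordinate. On such instances, the assumptions coincide for the two norms. The first coordinate of the step defines a one-dimensional rule, which inherits (2) because $|[\mathbf z]_1|\le\|\mathbf z\|$. Hence, it suffices to treat $d=1$.

Let $Z$ denote the step, and let $\mathbb E_g$ denote expectation when the samples are i.i.d. $\mathcal N(g,1)$. For $\gamma\in(0,1)$, define

$$\delta=\gamma\sqrt M,\qquad W=\mathtt{clip}_{1/\gamma}(Z),\qquad H=\min\{|W|,W^2/\gamma\}.$$

### 1) A small floor forces slow motion

**Lemma 7.** *There is an absolute constant $\gamma_0>0$ with the following property. Let $\gamma\le\min\{\gamma_0,M^{-3/4}\}$. Run any history-free rule on the objective with $f'=\mathtt{clip}_\gamma$ and $\mathcal N(0,1)$ noise, and suppose that*

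$$\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb E|f'(x_k)|<\frac\gamma{200}.\tag{8}$$

*Then $\mathbb E_0H\le\gamma\delta^2$. Moreover, for some $g^*\in\{-\gamma,\gamma\}$, the drift $b=\mathbb E_{g^*}W$ satisfies*

$$|b|\le19\gamma\delta^2,\qquad\mathbb E_{g^*}H\le\max\{|b|/11,\ 2\gamma\delta^{7/2}\}.\tag{9}$$

*Proof.* Note that $\gamma\le\delta\le\gamma^{1/3}$. All $O(\cdot)$ and $o(\cdot)$ terms refer to $\gamma\to0$, uniformly in $M$, the rule, and $|g|\le\gamma$. Put $T=M^{-1/2}\sum_j\widetilde g_j$ and

$$v=\mathbb E_0H,\quad w=\max\{v,\gamma\delta^{7/2}\},\quad b_g=\mathbb E_gW,\quad\beta=\mathbb E_0[TW],\quad B=|b_0|+\delta|\beta|.$$

*Step 1: Change of measure.* We expand the likelihood ratio, as in the Cramér–Rao argument. With $s=g\sqrt M$, this ratio is $\ell=e^{sT-s^2/2}$, and $|s|\le\delta$.

On $\{|T|\le\delta^{-1/2}\}$, we have $|\ell-1|+\delta|T|=O(\sqrt\delta)$. On the complement, we use $H\le1/\gamma$, Cauchy–Schwarz and the Gaussian tail bound. Together, these give

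$$\mathbb E_0\big[(|\ell-1|+\delta|T|)H\big]=O\big(\sqrt\delta\,v+\gamma^{-1}e^{-1/(4\delta)}\big)=o(w),$$

where the last step uses $w\ge\gamma^{9/2}$ and $1/\delta\ge\gamma^{-1/3}$. In addition,

$$|W|\le H+\sqrt{\gamma H},\qquad\mathbb E_0(\ell-1-sT)^2=e^{s^2}-1-s^2\le\delta^4,\qquad\delta^2\sqrt{\gamma w}\le\delta^{1/4}w.$$

Applying Cauchy–Schwarz to the terms containing $\sqrt{\gamma H}$, we obtain

$$\mathbb E_gH=v+o(w),\qquad b_g=b_0+s\beta+o(w),\qquad\delta|\beta|\le\delta\sqrt{\gamma w}+o(w).\tag{10}$$

*Step 2: A balance equation.* Write $\langle\varphi\rangle=\frac1K\sum_{k<K}\mathbb E\varphi(x_k)$. By (8), for all large $K$,

$$\langle|f'|\rangle\le\gamma/200,\qquad\langle\mathbf 1_{\{|x|>\gamma\}}\rangle\le1/200.$$

Let $V$ satisfy $|V|\le3/\gamma$ and $|V'|\le1$, with $V'$ being $(1/\gamma)$-Lipschitz. Define

$$D=V(x+Z)-V(x)-V'(x)W.$$

If $|Z|\le1/\gamma$, then $|D|\le\min\{2|Z|,Z^2/(2\gamma)\}$. Otherwise, $|D|\le7/\gamma$. In both cases, $|D|\le7H$. Telescoping $\mathbb EV(x_k)$ and choosing $K$ sufficiently large gives

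$$\big\langle V'(x)\,b_{f'(x)}+\mathbb E_{f'(x)}D\big\rangle=o(w).\tag{11}$$

*Step 3: Two test functions.* First, take $V(x)=\gamma\sin(x/\gamma)$. Then $\langle V'\rangle\ge0.995\cos1-0.005>1/2$. By (10) and (11), $|b_0|/2\le\delta|\beta|+7v+o(w)$. For small $\gamma$, it follows that

$$B\le3\delta\sqrt{\gamma w}+15w.\tag{12}$$

Second, take $V$ even with $V(0)=0$. On $[0,\infty)$, let $V'$ interpolate linearly between the points $(0,0)$, $(2\gamma,1)$, $(2/\gamma,1)$ and $(2/\gamma+\gamma,0)$, and vanish afterwards. Then $|V'|\le|f'|/\gamma$, so the first term of (11) has modulus at most $B/200+o(w)$.

For $|x|\le\gamma$ and $Z\ge0$, we have $V(x+Z)\ge V(x+W)$, and hence

$$D\ge\int_0^W\big(V'(x+u)-V'(x)\big)\,du\ge\int_0^W\frac{\min\{u,\gamma\}}{2\gamma}\,du\ge\frac H4.$$

By symmetry, $D\ge H/4$ also holds for $Z<0$. Using $D\ge-7H$ when $|x|>\gamma$, Eq. (11) yields

$$\Big(\frac{0.995}4-\frac7{200}\Big)v\le\frac B{200}+o(w).$$

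The coefficient on the left exceeds $1/5$. Thus, for small $\gamma$,

$$w=v\quad\Longrightarrow\quad40w\le B.\tag{13}$$

*Step 4: Conclusion.* If $w=v$, then (12) and (13) give $w\le\gamma\delta^2$. If $w>v$, the same bound holds because $w=\gamma\delta^{7/2}$. Therefore $v\le\gamma\delta^2$ and $B\le18\gamma\delta^2$.

Choose $g^*=\pm\gamma$ so that $|b_0+s\beta|=B$. By (10), $|b|=B+o(w)\le19\gamma\delta^2$ and $\mathbb E_{g^*}H\le2w$. If $w=v$, then (13) gives $2w\le|b|/11$. Otherwise, $2w=2\gamma\delta^{7/2}$. This proves (9). □

### 2) A greedy rule makes long jumps

Let $\Psi$ be $\theta$-greedy, and set

$$\gamma=\Big(\frac{\theta^2}{2^{21}M2^M}\Big)^{1/4}.$$

It suffices to prove $\mathcal F(\Psi)\ge\gamma/200$. Suppose otherwise. For large $C$, Lemma 7 applies and provides $g^*$ and $b$. Reflecting the axis if necessary, assume $b\ge0$.

Let $q(t)$ be the probability that $Z\in[t,1]$ when all samples equal $-1/2$. On that input, (2) reads $\mathbb E[Z-Z^2]\ge\theta/4$. Since $Z-Z^2\le Z\mathbf 1_{\{0\le Z\le1\}}$, we get $\int_0^1q\ge\theta/4$, and so $\int_{\theta/8}^1q\ge\theta/8$. On the other hand, $\int_{\theta/8}^1\theta^2/(64t^2)\,dt<\theta/8$. We may therefore fix $t\in[\theta/8,1]$ such that

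$$t^2q(t)\ge\theta^2/64.\tag{14}$$

Define

$$R=\frac{t^2}{16\gamma},\qquad N=\Big\lfloor\frac{2^{-12}t^2}{\gamma^2\delta^2}\Big\rfloor=\Big\lfloor\frac{2^{M+9}t^2}{\theta^2}\Big\rfloor.$$

By (14), $Nq(t)\ge2^{M+2}$. For a sufficiently large absolute $C$, the condition $M\ge C\log(2/\theta)$ also ensures $R\ge3$ and $M^{3/4}\gamma^{1/2}\le1$.

### 3) The rule stays on a slope for $N$ iterations

Let $Z_1,Z_2,\dots$ be i.i.d. steps under $\mathbb E_{g^*}$, with clipped values $W_i$ and partial sums $S_k=\sum_{i\le k}Z_i$. We claim that

$$\mathbb P\big[-t/2<S_k<R/2\ \text{ for all }k\le N\big]\ge1/2.\tag{15}$$

Let $u=\max\{b/11,2\gamma\delta^{7/2}\}$, so that $u\le2\gamma\delta^2$. Split $W=W'+W''$, where $W'=W\mathbf 1_{\{|W|\le\gamma\}}$. By (9),

$$\mathbb E|W''|\le u,\qquad|\mathbb EW'-b|\le u,\qquad\mathbb E(W')^2\le\gamma u,\qquad\mathbb P[Z\ne W]\le\gamma u.$$

Also, $N\gamma u\le2^{-11}t^2$. We exclude three events:

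- Some $Z_i\ne W_i$ with $i\le N$. By the union bound, this has probability at most $2^{-11}$.
- Some $k\le N$ has $|\sum_{i\le k}(W_i'-\mathbb EW')|\ge t/4$. By Kolmogorov's inequality, this has probability at most $16N\gamma u/t^2\le2^{-7}$.
- Some $k$ has $\frac1k\sum_{i\le k}|W_i''|>10u$. These averages form a nonnegative reverse martingale, so Doob's maximal inequality bounds the probability by $1/10$.

Outside these events, for all $k\le N$,

$$k(b-11u)-t/4<S_k<k(b+11u)+t/4.$$

For the lower end,

$$N(11u-b)\le22N\gamma\delta^{7/2}\le22\cdot2^{-12}t^2M^{3/4}\gamma^{1/2}\le t/4.$$

For the upper end, $N(b+11u)\le41\cdot2^{-12}t^2/\gamma\le R/4$ and $t/4\le R/4$. This proves (15).

### 4) The periodic instance

Define $f$ by

$$f'(x)=g^*-\mathtt{sign}(g^*)\big(t/4-\mathrm{dist}(x,R\mathbb Z)\big)_+.$$

This derivative is $1$-Lipschitz. Each triangular bump has area $t^2/16=\gamma R$, so $f'$ integrates to zero over a period. Hence, $f$ is periodic and bounded.

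Let $\mathcal A=\{x:\mathrm{dist}(x,R\mathbb Z)\le t/4\}$. Outside $\mathcal A$, we have $f'=g^*$, and we use $\mathcal N(0,1)$ noise. Inside $\mathcal A$, we have $|f'|\le1/4$, and we let each sample equal $-1/2$ or $2f'(x)+1/2$ with equal probabilities. This noise is symmetric and has modulus at most $3/4$. Assumptions 1–4 therefore hold.

Suppose $x_k\in\mathcal A$. With probability at least $2^{-M}q(t)$, all samples equal $-1/2$ and the step lies in $[t,1]$. Then $x_{k+1}\in[3t/4,5/4]$ modulo $R$. Until they return to $\mathcal A$, the iterates follow the random walk in (15). Since $5/4+R/2\le R-t/4$, they avoid $\mathcal A$ for $N$ iterations with probability at least $1/2$. Thus, the event

$$E_k=\{x_k\in\mathcal A,\ x_{k+1},\dots,x_{k+N}\notin\mathcal A\}$$

satisfies $\mathbb P[E_k]\ge2^{-M-1}q(t)\,\mathbb P[x_k\in\mathcal A]$.

On any path, the indices at which $E_k$ occurs are more than $N$ apart. Hence $\sum_{k<K}\mathbb P[E_k]\le K/N+1$, and

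$$\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb P[x_k\in\mathcal A]\le\frac{2^{M+1}}{Nq(t)}\le\frac12.$$

Since $|f'|=\gamma$ outside $\mathcal A$, we obtain $\mathcal F(\Psi)\ge\gamma/2$. This contradicts $\mathcal F(\Psi)<\gamma/200$ and completes the proof. □

## Appendix D: Proof for Proposition 5

As in Appendix C, assume $d=\sigma=L=1$.

*Part 1.* Let $f(x)=x^2/2$ and $y=1/(2\sqrt M)$. For $|x|>y$, use exact gradients. For $|x|\le y$, let each sample equal $y$ with probability $1-1/M$, and $y+M(x-y)$ otherwise. Its mean is $x$, and its variance is $(M-1)(x-y)^2\le1$.

When $|x_k|\le y$, all samples equal $y$ with probability at least $(1-1/M)^M\ge1/4$. On that input, (2) implies $\mathbb E|Z|\ge\theta y/2$. Therefore,

$$\mathbb E\big[|x_k|+|x_{k+1}|\ \big|\ x_k\big]\ge\theta y/8.$$

The same inequality is immediate when $|x_k|>y$. Averaging over $k$ gives a floor of at least $\theta y/16=\theta/(32\sqrt M)$.

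*Part 2.* The plug-in step has modulus $|Z|=|\bar g|\,|\bar v|$, where $\bar g$ is the mean of the samples and $\bar v$ is the mean of their signs. Under $\mathbb E_0$, the variable $\sqrt M\bar g$ is standard normal, and $\sqrt M\bar v$ is asymptotically standard normal. For large $M$, each has modulus at least $1/4$ with probability above $3/4$. Hence, $|Z|\ge1/(16M)$ with probability at least $1/2$.

Take $\gamma=M^{-3/4}/8$. Then

$$\mathbb E_0H\ge\frac1{512M^2\gamma}>M\gamma^3=\gamma\delta^2.$$

By Lemma 7, condition (8) must fail. The floor on that convex instance with Gaussian noise is therefore at least $\gamma/200=M^{-3/4}/1600$. □
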